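\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\dd}{{\rm d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\gE}{\gamma_{\rm E}}

\begin{document}

\title{How much leakage can a mean-field network of excitatory stochastic neurons with gap junctions withstand?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the mean-field equation for excitatory stochastic neurons with firing rate $V^n$, $n>1$, leakage $\alpha>0$, gap junctions of strength $\lambda\ge0$ and bounded initial potentials. Simulations show that this network can oscillate. We ask whether it can stay active in this way under a leakage that no stationary state survives. For steep firing rates we prove that, to leading order, it cannot. The ratio between the critical leakage for arbitrary solutions and the one for stationary solutions tends to $1$ as $n\to\infty$, uniformly in $\lambda$. For fixed $\lambda>0$ both are asymptotic to $\lambda\log\log n/(n\log n)$, while for $\lambda=0$ they are of order $n^{-2}$. The proof rests on the sign of the Lyapunov exponent of the random map that sends each spike time to the next. We also determine the stationary bifurcation diagram for all $n>1$ and $\lambda\ge0$. There are exactly two non-trivial invariant distributions below the stationary critical leakage, and this leakage increases strictly with $\lambda$. Whether the two critical values coincide exactly at fixed $n$ is not settled here.
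\end{abstract}

\section{Introduction}

A population of excitatory neurons without external input stays active only if its own spikes replace the charge that it loses through leakage. How well they do so depends on how the membrane potentials are distributed. Every spike delivers the same charge to the network, but it also erases the charge of the neuron that fires, and the neurons far from threshold leak without contributing. Gap junctions narrow the distribution and can make it oscillate. They may therefore change the amount of leakage that the population tolerates, and it is not clear that the best regime is a stationary one.

We examine this in the continuous-time mean-field version \cite{deMasi,FL} of the model of Galves and L\"ocherbach \cite{GL}, with firing rate $V^n$. Without leakage, Fournier and L\"ocherbach \cite{FL} proved that there is exactly one non-trivial invariant distribution, and Drogoul and Veltz \cite{DV} found numerically that gap junctions produce oscillations for large $n$. Without gap junctions, Robert and Touboul \cite{RT} proved that there are at least two non-trivial invariant distributions when $n>1$ and the leakage is weak. Cormier \cite{Cormier} gave a criterion for local stability and proved their conjecture of bistability in a particular case. Cormier, Tanr\'e and Veltz \cite{CTV} constructed periodic solutions near Hopf points for general drifts. Neither of these two works includes gap junctions. In other models, gap junctions are known to be able to destroy persistent states \cite{Ermentrout}.

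The work closest to ours is that of Via \cite{Via}, who combined leakage $\alpha$ and gap junctions $\lambda$. That paper parametrizes the invariant distributions and finds numerically that they disappear at a critical leakage $\alpha_c$. It also finds that the oscillations survive a weak leakage, and expects a strong one to end all activity. This suggests a question which does not seem to have been raised. \emph{Can oscillations, or any other time-dependent regime, keep the network alive beyond $\alpha_c$?}

The balance of charge leaves much room for this. A population concentrated at the potential $1-1/n$ gains charge as long as
\[
\alpha<\alpha_*:=\max_{v\ge0}v^{n-1}(1-v)=\frac{(n-1)^{n-1}}{n^n}\sim\frac1{en},
\]
and we will see that $\alpha_*/\alpha_c\to\infty$ as $n\to\infty$ for every fixed $\lambda$. A network that is tightly synchronized during most of each cycle might exploit this window.

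Our main result is that, asymptotically, no solution does. Let $\alpha_e$ be the supremum of the leakages for which some solution with bounded initial potentials does not die out. We prove that, as $n\to\infty$,
\begin{equation}\label{main}
\sup_{\lambda\ge0}\frac{\alpha_e(\lambda)}{\alpha_c(\lambda)}\to1,
\qquad
\alpha_e(\lambda)\sim
\begin{cases}
\dfrac{\lambda\log\log n}{n\log n}&\text{for fixed }\lambda>0,\\[2ex]
2e^{\gE-1}/n^2&\text{for }\lambda=0,
\end{cases}
\end{equation}
where $\gE$ is Euler's constant. No periodicity or closeness to equilibrium is assumed. For $\alpha\ge n^{-3}$ and large $n$, the same argument bounds the mean activity of every solution by the largest stationary activity, up to small relative errors in the activity and in the leakage.

The comparison needs a complete description of the stationary states, which we obtain for all $n>1$. In particular, $\alpha_c$ increases strictly with $\lambda$ towards $\alpha_*$. Thus the maximum at intermediate $\lambda$ suggested by the computations in \cite{Via} does not occur.

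Section \ref{model} defines the model, and section \ref{methods} introduces the averages over spikes on which the argument is based. The invariant distributions are classified in section \ref{stationary}. Arbitrary solutions are compared with them in section \ref{dynamic}, where \eqref{main} is proved. Section \ref{conclusions} discusses what is left unproved.

\section{Model}\label{model}

In \cite{Via} the firing rate is $(\gamma V)^n$ and the chemical synapses have total strength $W$. We measure potentials in units of $W$ and rates in units of $(\gamma W)^n$, so that $\gamma=W=1$. The power $n>1$ may be any real number, and we take $\alpha>0$, $\lambda\ge0$. Put
\[
\kappa=\alpha+\lambda,\qquad\theta=\alpha/\kappa\in(0,1].
\]
The distribution $p$ of membrane potentials obeys
\begin{equation}\label{pde}
\partial_tp+\partial_V\big((a(t)-\kappa V)p\big)=-V^np+\rho(t)\delta_0,
\qquad a=\rho+\lambda m,
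\end{equation}
where $\rho=\int V^np$ is the \emph{activity} and $m=\int Vp$ is the mean potential.

By a \emph{solution} we mean the family of laws of a process $V_t\ge0$, with $V_0$ bounded, that follows $V'=a(t)-\kappa V$ between spikes and is reset to $0$ at rate $V^n$. Here $a$ is continuous and equals $\E V_t^n+\lambda\E V_t$. This is the formulation of \cite{FL,RT}. Our statements apply to every such solution, so we will not need a uniqueness theorem. A solution \emph{dies out} if $m(t)\to0$, and is \emph{persistent} otherwise.

The gap junctions conserve charge, and the balance reads
\begin{equation}\label{charge}
m'=\E[V_t^n(1-V_t)]-\alpha m.
\end{equation}
Hence $m'\le(\alpha_*-\alpha)m$, and every solution dies out when $\alpha>\alpha_*$.

Throughout, $\zeta$ is an exponential random variable of mean $1$, so that $\E\log\zeta=-\gE$. We will also use the functions
\[
\Psi(x)=\frac{x}{1-e^{-x}}-1=\frac x2+\frac x2\coth\frac x2-1,
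\qquad\mu(x)=\frac{\Psi(x)}x .
\]
The first is strictly convex with $\Psi(0)=0$. Both $\Psi'$ and $\mu$ increase from $1/2$ to $1$ on $[0,\infty)$.

\section{Methods}\label{methods}

In this section we fix a solution whose potentials are bounded uniformly in time and for which $\inf m>0$. Then $\rho$ and $a$ lie between two positive constants. Constants in this section may depend on the solution; they serve only to justify the averaging.

\paragraph{Averages over time.}
Choose $L_j\to\infty$ along which $L^{-1}\int_0^L\rho$ tends to its upper limit. For bounded $f$, let $\bar f$ be the limit of $L_j^{-1}\int_0^{L_j}f$ along a fixed free ultrafilter. The derivative of a bounded Lipschitz function has average zero.

\paragraph{Averages over spikes.}
After a spike at time $s$, the potential is
\[
v(s,r)=\int_s^ra(u)e^{-\kappa(r-u)}\dd u,
\]
which is comparable to $1-e^{-\kappa(r-s)}$. The next spike occurs at the time $t=t(s,\zeta)$ given by
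\begin{equation}\label{next}
\int_s^tv(s,r)^n\dd r=\zeta .
\end{equation}
Let $T(s,\zeta)=t-s$ be the interspike interval and $U(s,\zeta)=v(s,t)$ the potential at which the neuron fires. Uniformly in $s$, we have $T=O(1+\zeta)$, and $U$ is comparable to $(\zeta\wedge1)^{1/(n+1)}$. For a function $G(s,\zeta)$ with $\sup_s\E|G(s,\zeta)|<\infty$, set
\[
\av G=\overline{\rho(s)\,\E G(s,\zeta)}\big/\bar\rho .
\]
This functional is linear, positive and normalized, so the inequalities of Jensen and Cauchy--Schwarz hold for it.

Consider the spikes of one neuron in $[0,L]$. A sum over these spikes and the same sum over their successors differ by at most two terms. Moreover, the intervals that start at these spikes have expected total length $L+O(1)$. Therefore, for bounded $G$,
\begin{equation}\label{palm}
\av{G(t,U)}=\overline{\E[V_t^nG(t,V_t)]}\big/\bar\rho,
\qquad\av T=1/\bar\rho .
\end{equation}
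In particular $\av{f(t)}=\av{f(s)}$ for a bounded function of time, and we write $\av f$ for both. Since $\partial_\zeta T=U^{-n}$, Fubini's theorem also gives
\begin{equation}\label{trunc}
\av{T(s,\zeta\wedge\delta)}=\av{U^{-n}\mathbf 1_{\zeta\le\delta}},
\qquad0<\delta\le\infty .
\end{equation}

\paragraph{The spike-time map does not expand.}
The next lemma says that the random map $s\mapsto t(s,\zeta)$ has a non-positive Lyapunov exponent. It adapts a classical argument for random maps with an invariant density \cite{Baxendale}. It is useful here because every stationary solution gives equality.

\begin{lemma}\label{lyap}
Let $I=n\int_0^\zeta e^{-\kappa T(s,u)}U(s,u)^{-1}\dd u$. Then
\[
\av{\log a}+\av{\log I}\le n\av{\log U}.
\]
\end{lemma}

\begin{proof}
Differentiating \eqref{next} in $s$ gives
\[
D:=\partial_st=\frac{a(s)}{U^n}\int_s^tnv(s,r)^{n-1}e^{-\kappa(r-s)}\dd r=\frac{a(s)I}{U^n}.
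\]
Both $I$ and $U^n$ are comparable to $(1-e^{-\kappa T})^n$, so $\log D$ is bounded. For fixed $\zeta$, a change of variable gives $\int_0^L\rho(t)D\,\dd s=\int_0^L\rho+O(1+\zeta)$. Thus $\av{D\rho(t)/\rho(s)}=1$. By Jensen's inequality and \eqref{palm},
\[
\av{\log D}=\av{\log(D\rho(t)/\rho(s))}\le0.\qedhere
\]
\end{proof}

\section{Invariant distributions}\label{stationary}

We start from the parametrization in \cite{Via}. A non-trivial invariant distribution has a constant input $a>0$. Put $V_c=a/\kappa$ and $C=V_c^n/\kappa$. In this section $t$ is the time since the last spike, in units of $1/\kappa$, and
\[
y(t)=1-e^{-t},\qquad\Phi(t)=\int_0^ty^n,\qquad S=e^{-C\Phi}.
\]
The spikes form a renewal process whose interval $\tau=\Phi^{-1}(\zeta/C)$ has survival function $S$. Define the following functions of $C$:
\[
g=\int_0^\infty\! S=\E\tau,\qquad
h=\int_0^\infty\! yS=\E[\tau-y(\tau)],\qquad
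k=g-h=\E y(\tau).
\]
The only invariant law for this input is that of $V_cy(t)$, with $t$ of density $S/g$. It has $\rho=\kappa/g$ and $m=V_ch/g$. The condition $a=\rho+\lambda m$ becomes
\begin{equation}\label{F}
F(C):=(\kappa C)^{1/n}(k+\theta h)=1 .
\end{equation}
Since $g$ is decreasing, a larger root has a larger activity.

\begin{theorem}\label{diagram}
Let $n>1$. For each $\lambda\ge0$ there is $\alpha_c(\lambda)>0$ with the following properties.
\begin{enumerate}
\item[(i)] There are exactly two non-trivial invariant distributions if $0<\alpha<\alpha_c$, one if $\alpha=\alpha_c$, and none if $\alpha>\alpha_c$.
\item[(ii)] The function $\alpha_c$ is strictly increasing. The largest stationary activity $\rho_+(\alpha,\lambda)$, defined for $\alpha\le\alpha_c(\lambda)$, increases strictly with $\lambda$ and decreases strictly with $\alpha$.
\item[(iii)] As $\lambda\to\infty$, $\alpha_c\to\alpha_*$. For fixed $\alpha<\alpha_*$ the two distributions converge to the Dirac masses at the two positive roots of $v^{n-1}(1-v)=\alpha$.
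\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Shape of $F$.} Since $C=\zeta/\Phi(\tau)$, we have
\begin{equation}\label{B}
F=\kappa^{1/n}\E[\zeta^{1/n}B(\tau)],\qquad B(t)=\frac{y+\theta(t-y)}{\Phi^{1/n}} .
\end{equation}
Introduce
\[
R=\frac\Phi{y^n}=\sum_{j\ge1}\frac{y^j}{n+j},\qquad
N=y-n(1-y)R,\qquad M=nyR-(t-y).
\]
Direct differentiation in $t$ gives
\begin{equation}\label{RNM}
R'=\frac Ny,\qquad M'=(n-1)N,\qquad B'=\frac{\theta M-N}{nR\,\Phi^{1/n}} .
\end{equation}
With $c_j=n/((n+j-1)(n+j))$, the series for $R$ yields
\[
N=\sum_{j\ge1}c_jy^j,\qquad
N'=c_1+\sum_{j\ge1}\frac{n-1-j}{n+1+j}\,c_jy^j .
\]
Thus $N'/N$ is $c_1/N$ plus the mean of a decreasing sequence under weights proportional to $c_jy^j$. Both terms decrease with $y$, so $N$ is strictly log-concave in $t$. It follows that
\[
\frac{M(t)}{N(t)}=(n-1)\int_0^t\frac{N(t-u)}{N(t)}\dd u
\]
is strictly increasing. It goes from $0$ to $\infty$, because $N$ increases to $1$. By \eqref{RNM}, $B$ first decreases and then increases strictly. Also $B\to\infty$ at $0$ and at $\infty$, and by Fatou's lemma so does $F$.

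We now use Descartes' rule for Laplace transforms \cite[Part V]{PS}: in the open interval of convergence, the transform of a non-zero continuous function has at most as many real zeros, counted with multiplicity, as the function has changes of sign. For any constant $c$,
\[
\kappa^{-1/n}F(C)-c\,\Gamma(1+\tfrac1n)
=C^{1+1/n}\int_0^\infty e^{-Cu}u^{1/n}\big[B(\Phi^{-1}(u))-c\big]\dd u .
\]
So $F$ takes each value at most twice, counted with multiplicity. Consequently $F$ has a single critical point, which is a non-degenerate global minimum.

\emph{Dependence on the parameters.} Let $r_0,r_1,r_2$ be the means of $R'$ under the probability densities proportional to $S$, $yS$ and $y^{n+1}S$. Both $y$ and $R'=\sum c_jy^{j-1}$ are strictly increasing, so Chebyshev's correlation inequality gives $0<r_0<r_1<r_2$. The density of $\tau$ is $Cy^nS$, and \eqref{RNM} gives
\[
\E R(\tau)=r_0g,\qquad\E M(\tau)=(n-1)r_1h,\qquad\E N(\tau)=r_2k .
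\]
Set $q=(n-1)\theta h/k$ and $P=k(r_2-qr_1)$. Using $C\partial_C\tau=-R(\tau)$ together with \eqref{F} and \eqref{B}, we find
\begin{align}
n(k+\theta h)\,\dd\log F&=P\,\dd\log C+k(1-q)\,\dd\log\kappa+nh\,\dd\alpha/\kappa,\label{dF}\\
\dd\log(\kappa/g)&=\dd\log\kappa+r_0\,\dd\log C.\label{drho}
\end{align}
Since $k(1-q)+nh\ge g$, the function $F$ increases strictly with $\alpha$ at fixed $\lambda$ and $C$. Its minimum therefore increases strictly with $\alpha$, and it is smooth in the parameters by non-degeneracy. The minimum is below $1$ for small $\alpha$, as one sees by fixing $C$ with $\lambda C<1$. It exceeds $1$ for $\alpha>\alpha_*$, since all solutions then die out. This proves (i), with $\alpha_c\le\alpha_*$.

At the minimum $P=0$, so $q=r_2/r_1>1$ and $\partial_\lambda F<0$ by \eqref{dF}. Hence $\alpha_c'>0$. For $\alpha<\alpha_c$ the larger root has $P>0$, and \eqref{dF} and \eqref{drho} give
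\begin{align*}
\kappa P\,\partial_\lambda\log\rho_+&=P-r_0k(1-q),\\
\kappa P\,\partial_\alpha\log\rho_+&=P-r_0\big(k(1-q)+nh\big).
\end{align*}
The first expression is positive if $q\ge1$. If $q<1$, it exceeds $k(r_1-r_0)(1-q)>0$. The second is less than $r_2k-r_0g=\E[N(\tau)-R(\tau)]$, which is non-positive because $c_j\le1/(n+j)$. By continuity at $\alpha_c$, this proves (ii).

Finally, fix $\alpha$ and $v>0$, take $C=v^n/\kappa$, and let $\lambda\to\infty$. Since $t-\Phi(t)$ is bounded, $k$, $Cg$ and $Ch$ tend to $1$. Thus $F\to v+\alpha v^{1-n}$, which is less than $1$ exactly when $v^{n-1}(1-v)>\alpha$. This gives $\alpha_c\to\alpha_*$ and, by (i), the limits of the two values of $V_c$. The distributions are supported in $[0,V_c]$ and $m/V_c=h/g\to1$, which proves (iii).
\end{proof}

\paragraph{Steep firing rates.}
Since $F^n=\kappa Ck^n(1+\theta h/k)^n$, we obtain a test for existence. If some $C>0$ satisfies
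\begin{equation}\label{test}
\log\kappa+\log(Ck^n)+n\theta h/k\le0,
\end{equation}
then $F(C)\le1$, and therefore $\alpha\le\alpha_c(\lambda)$ and $\rho_+(\alpha,\lambda)\ge\kappa/g(C)$. The next lemma provides the trial values of $C$. From now on $K_\delta$ denotes constants that depend only on $\delta$.

\begin{lemma}\label{trial}
(a) Let $n\to\infty$, let $t_0=t_0(n)>0$ stay bounded above, and take $C=1/\Phi(t_0)$. Then
\[
Ck^n\sim\frac{ne^{-\gE}}{e^{t_0}-1},\qquad\frac hk\sim\Psi(t_0),\qquad g\sim t_0 .
\]
(b) For $n>1$, $z>0$ and $0<\delta<1$ there is $C>0$ with
\[
Ck^n\le\frac1z,\qquad\frac hk\le g\le\log(1+nz)+\frac z{1-\delta}+K_\delta .
\]
\end{lemma}

\begin{proof}
The quantity $R/(e^t-1)$ is the mean of $1/(n+j)$ under a geometric law on $j\ge1$ with mean $e^t$. Therefore
\begin{equation}\label{elastic}
n+1\le\frac{\dd\log\Phi}{\dd\log y}=\frac{e^t-1}R\le n+e^t .
\end{equation}
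Write $y_0=y(t_0)$. If $C=1/\Phi(t_0)$, then $\Phi(\tau)=\zeta\Phi(t_0)$, so $y(\tau)/y_0$ lies between $1$ and $\zeta^{1/(n+1)}$.

(a) For fixed $\zeta$, the last observation keeps $\tau$ bounded, and \eqref{elastic} gives $n(y(\tau)/y_0-1)\to\log\zeta$. The sequence is dominated by $|\log\zeta|+\zeta$. Hence $(k/y_0)^n\to e^{-\gE}$. The first claim follows because $Cy_0^n=1/R(t_0)\sim n/(e^{t_0}-1)$.

Let $H=t-y\ge y^2/2$. Since $0\le\dd\log H/\dd\log y\le2e^t$, the ratio $H(\tau)/H(t_0)$ tends to $1$ for fixed $\zeta$. It is at most $\max(1,\zeta)$, because $\Phi/H$ is increasing. Thus $h\sim t_0-y_0$. Together with $k\sim y_0$, this gives the other two claims.

(b) The means of $y$ under the densities $S/g$ and $Cy^nS$ are $h/g$ and $k$, so $h/g\le k$. Since the hazard increases, $g\le t_0+1/(Cy_0^n)$ for all $C$ and $t_0$.

If $z\ge1/4$, take $C=1/z$ and $t_0=\log(n/\delta)$. Then $k\le1$ and $y_0^n\ge1-\delta$, which gives the claim. If $z<1/4$, take $t_0=\log(1+8nz)$ and $C=1/\Phi(t_0)$. By \eqref{elastic}, $2z\le R(t_0)\le2$. Hence $g\le t_0+2$ and $Ck^n\le Cy_0^n\,\E\max(1,\zeta)\le2/R(t_0)\le1/z$.
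\end{proof}

Taking $\lambda=0$ and $t_0=2/n$ in part (a) and in \eqref{test}, and using Theorem \ref{diagram}(ii), we get
\begin{equation}\label{lower}
\alpha_c(\lambda)\ge\alpha_c(0)\ge(2e^{\gE-1}-o(1))\,n^{-2}.
\end{equation}

\section{Persistence of time-dependent activity}\label{dynamic}

We now compare an arbitrary solution with the invariant distributions.

\begin{theorem}\label{dyn}
For every $\eta\in(0,1)$ there is $n_0$ with the following property. Let $n\ge n_0$, $\lambda\ge0$ and $\alpha\ge n^{-3}$. If \eqref{pde} has a persistent solution, then $(1-\eta)\alpha\le\alpha_c(\lambda)$, and every such solution satisfies
\[
\limsup_{L\to\infty}\frac1L\int_0^L\rho(t)\,\dd t\le(1+\eta)\,\rho_+\big((1-\eta)\alpha,\lambda\big).
\]
\end{theorem}

\begin{corollary}\label{cor}
The relations \eqref{main} hold as $n\to\infty$.
\end{corollary}

For the proofs, fix any sequence of parameters and persistent solutions with $n\to\infty$ and $n^{-3}\le\alpha\le\alpha_*$. The symbols $o$ and $O$ refer to this sequence, along which $\lambda$ is arbitrary. We will attach two numbers to each solution, measuring its mean interspike interval and its typical firing potential. We then use them to choose a $C$ that passes the test \eqref{test}.

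\paragraph{Consequences of survival.}
Let $X$ solve $X'=a-\kappa X$, with $X(0)$ strictly above the support of $V_0$. This is the potential of a neuron that never fires, and $V_t<X(t)$ at all times. Put
\[
b=(\alpha/2)^{1/(n-1)},\qquad\beta=1-b=O(n^{-1}\log n).
\]

\begin{lemma}\label{apriori}
For large $n$, after a shift of the time origin, we have for all $t\ge0$
\[
b\le X\le4n^3,\qquad\tfrac12-\beta-\sqrt\beta\le m\le2 .
\]
In particular section \ref{methods} applies. Moreover $\overline{|m'|}\le2\beta\bar\rho$.
\end{lemma}

\begin{proof}
The inequality $nV^n(1-V)\le1-V^n$ and \eqref{charge} give $nm'\le1-\rho\le1-m^n$, so $\limsup m\le1$. They also give
\[
(X+nm)'\le1+\kappa(n+1)m-\kappa(X+nm),
\]
so $\limsup X\le\kappa^{-1}+n+1$. This proves the upper bounds. While $X\le b$ we have $X'\le X^n-\alpha X\le-\alpha X/2$. If $X$ ever reached that region, the solution would die out.

Separating the cases $V\le b$ and $V>b$ shows that $V^n(1-V)\le\beta V^n+\alpha V/2$. Thus
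\begin{equation}\label{slow}
m'\le\beta\rho-\alpha m/2 .
\end{equation}
In particular, persistence forces $\int_0^\infty\rho=\infty$.

Let $Q=\E\min(V_t,\tilde V_t)$, where $\tilde V$ is an independent copy of $V$. The minimum has drift $a-\kappa\min(V,\tilde V)$ and is reset when either neuron fires. Since $Q\le m$,
\[
Q'=a-\kappa Q-2\E[V_t^n\min(V_t,\tilde V_t)]\ge(1-2m)\rho-\alpha m .
\]
Together with \eqref{slow}, this gives $(2m-Q)'\le-2(\frac12-\beta-m)\rho$.

Suppose that $\delta=\frac12-\beta-m(t_1)>0$ at some time $t_1$, and let $u=\int_{t_1}^t\rho$. By \eqref{slow}, $\frac12-\beta-m\ge\delta-\beta u$. When $u$ reaches $\delta/\beta$, the non-negative quantity $2m-Q$ has therefore decreased by at least $\delta^2/\beta$. It was at most $1$ at time $t_1$, so $\delta\le\sqrt\beta$.

Finally, $\overline{m'}=0$ and \eqref{slow} give $\overline{|m'|}=2\,\overline{(m')_+}\le2\beta\bar\rho$.
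\end{proof}

\paragraph{The balance per spike.}
Define
\[
\eps=\kappa\av T=\kappa/\bar\rho,\qquad\sigma=-n\av{\log U},\qquad z=\kappa e^\sigma .
\]
Averaging \eqref{charge} gives $1-\av U=\alpha\bar m/\bar\rho=\theta\eps\bar m$. Jensen's inequality and \eqref{trunc} give $e^\sigma\le\av{U^{-n}}=1/\bar\rho$. Hence
\begin{equation}\label{balance}
n\theta\eps\bar m\le\sigma,\qquad z\le\eps,\qquad\sigma\le\log\frac1{\alpha\bar m}=O(\log n).
\end{equation}
It follows that $\av{U-1-\log U}\le\sigma/n\to0$, and therefore
\begin{equation}\label{Uone}
\av{|U-1|}\to0,\qquad\av{(\log_+U)^2}\to0 .
\end{equation}

We will also use the variable $A=-\log(1-V/X)$. Between spikes it grows at the speed $a/X=\kappa+(\log X)'$, which is the same for all neurons, and it is reset to $0$ at each spike. Just before a spike it equals $\kappa T+\log X(t)-\log X(s)$. Inside $\av\cdot$ we always mean this value, so \eqref{palm} gives
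\begin{equation}\label{A}
\av A=\eps,\qquad U=X(t)(1-e^{-A}).
\end{equation}

\paragraph{The charge lost through leakage.}
The next lemma says that a time-dependent solution cannot save charge by keeping its mean potential low.

\begin{lemma}\label{mean}
$\bar m\ge\mu(\eps)-o(1)$. Consequently $\sigma\ge(1-o(1))\,n\theta\,\Psi(\eps)$.
\end{lemma}

\begin{proof}
The second claim follows from the first, \eqref{balance} and $\mu\ge1/2$. For the first, we may pass to a subsequence with $\eps\to\eps_0\in[0,\infty]$. If $\eps_0=0$, Lemma \ref{apriori} suffices.

The difference $d=X-m>0$ satisfies
\[
d'=-\kappa d+\E V_t^{n+1}.
\]
Thus $d$ is bounded away from zero for each solution, and $\bar d=\av U/\eps\le1/\eps$. So $\bar m\ge b-1/\eps$, which settles the case $\eps_0=\infty$.

Let now $0<\eps_0<\infty$. Put $c=\Psi'(\eps_0)\in(\frac12,1)$ and fix $c'\in(c,1)$. Let $f\ge0$ be a fixed Lipschitz function that vanishes on $[c',\infty)$. Suppose that $Z$ is a bounded Lipschitz function of time, and that $|Z|=O(\log n)$ at the times when $m\le c'$. Integration by parts and Lemma \ref{apriori} give
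\begin{equation}\label{local}
\overline{f(m)Z'}=O(\beta\bar\rho\log n)=o(\bar\rho).
\end{equation}
When $m\le c'$ we have $b-c'\le d\le X\le4n^3$. So for fixed $\ell>0$ we may use \eqref{local} with
\[
Z_1=\log d,\qquad Z_2=\E[A\wedge\ell]-\log(X/d).
\]
Their derivatives satisfy
\[
Z_1'=\E[V_t^n\,V_t/d]-\kappa,\qquad
Z_2'\le\E\big[V_t^n(V_t/d-A\wedge\ell)\big].
\]
By \eqref{palm}, with $m$ and $d$ evaluated at the time $t$ of the spike,
\begin{equation}\label{two}
\eps\,\overline{f(m)}=\av{f(m)U/d}+o(1),\qquad
\av{f(m)(A\wedge\ell-U/d)}\le o(1).
\end{equation}

Let $x=\min(1/d,\,2/(1-c'))$. For large $n$ this equals $1/d$ whenever $m\le c'$. The averages of continuous functions of $(m,x)$ define probability measures on a fixed compact set. Along a subsequence they converge to a measure $\nu$. By Lemma \ref{apriori}, $\nu$ is carried by $\{m\ge\frac12,\ (1-m)x\le1\}$.

For $m\le c'$ we have
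\[
A\wedge\ell=-\log\max\Big(1-\frac{Ux}{1+mx},\,e^{-\ell}\Big),
\]
which is uniformly Lipschitz in $U$. By \eqref{Uone} we may replace $U$ by $1$ in \eqref{two}. Letting $n\to\infty$ and then $\ell\to\infty$, we get
\[
\int f(m)\,\omega_m(x)\,\dd\nu\le0,\qquad
\omega_m(x)=\log\frac{1+mx}{1-(1-m)x}-x .
\]
Since $f$ is arbitrary, the conditional mean of $\omega_m(x)$ given $m$ is non-positive for $\nu$-almost every $m<c'$.

We claim that the conditional mean of $x$ is then at most $x_m:=\mu^{-1}(m)$. For $x>0$, the function $\omega_m(x)$ has the sign of $\mu(x)-m$. This proves the claim for $m=\frac12$, where $x_m=0$. For $m>\frac12$, the derivative
\[
\omega_m'(x)=\frac1{1+(2m-1)x-m(1-m)x^2}-1
\]
is negative on an initial interval, and positive and increasing after it. As $\omega_m(0)=\omega_m(x_m)=0$, the point $x_m$ lies in the second part. Hence $\omega_m'(x_m)>0$ and $\omega_m(x)\ge\omega_m'(x_m)(x-x_m)$ on $[0,1/(1-m)]$. This proves the claim.

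Now take $f(m)=(c-m)_+$ in the first relation of \eqref{two}. The claim and the convexity of $\Psi$ give
\[
\limsup\eps(c-\bar m)\le\int(c-m)_+\,x\,\dd\nu
\le\sup_{x\ge0}\big(cx-\Psi(x)\big)=\eps_0\big(c-\mu(\eps_0)\big).
\]
Thus $\liminf\bar m\ge\mu(\eps_0)$.
\end{proof}

\paragraph{The charge gained at spikes.}
A spike yields a net gain of charge $1-U$, so a large $\sigma$, or equivalently a large $z$, favors survival. Lemma \ref{lyap} limits how large it can be.

\begin{lemma}\label{gain}
We have
\begin{equation}\label{gain1}
nz\le(e^{\gE}+o(1))(e^\eps-1).
\end{equation}
For each fixed $\delta\in(0,1)$ and large $n$, we also have
\begin{equation}\label{gain2}
(1-\delta)\log(1+nz)+\delta^\delta z\le\eps+K_\delta .
\end{equation}
\end{lemma}

\begin{proof}
We first bound $\av{\log a}$ from below. Since $X'=a-\kappa X$ and $\rho=a-\lambda m$,
\[
\rho\log\frac a{\kappa X}\ge\frac{\rho X'}a
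=X'\Big(1-\frac{\lambda m}{\kappa X}\Big)+\frac{\lambda m\,(X')^2}{a\kappa X}
\ge X'-\frac\lambda\kappa\,m\,(\log X)' .
\]
The time average of the right side is $(\lambda/\kappa)\overline{m'\log X}$, which is $o(\bar\rho)$ by Lemma \ref{apriori}. So $\av{\log a}\ge\log\kappa+\av{\log X}-o(1)$. By \eqref{A} and the concavity of $\log(1-e^{-A})$, we have $\av{\log X}\ge-\sigma/n-\log(1-e^{-\eps})$. Hence
\begin{equation}\label{loga}
\av{\log a}\ge\log\kappa-\log(1-e^{-\eps})-o(1).
\end{equation}

Next we bound $\av{\log I}$. Fix $\delta\in(0,\infty]$ and write $\zeta_\delta=\zeta\wedge\delta$ and $\eps_\delta=\kappa\av{T(s,\zeta_\delta)}$. Restricting the integral that defines $I$ to $[0,\zeta_\delta]$ and using Jensen's inequality, we get
\[
\log I\ge\log(n\zeta_\delta)-\kappa T(s,\zeta_\delta)-J,\qquad
J=\frac1{\zeta_\delta}\int_0^{\zeta_\delta}\log_+U(s,u)\,\dd u .
\]
For $u>0$,
\[
\E[\mathbf 1_{\zeta_\delta>u}/\zeta_\delta]\le\int_u^\infty e^{-w}\Big(\frac1\delta+\frac1w\Big)\dd w\le K_\delta e^{-u}\log(2+1/u).
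\]
Thus $\av J\le K_\delta\av{\log(2+1/\zeta)\log_+U}$, which tends to zero by Cauchy--Schwarz and \eqref{Uone}. Inserting this and \eqref{loga} into Lemma \ref{lyap} gives
\[
\log(nz)-\log(1-e^{-\eps})+\E\log\zeta_\delta\le\eps_\delta+o(1).
\]
For $\delta=\infty$ this is \eqref{gain1}.

For $\delta<1$ it gives $\eps_\delta\ge\log(1+nz)-K_\delta$, since also $\eps_\delta\ge0$. Apply Jensen's inequality to $G=\kappa U^{-n}(\delta\mathbf 1_{\zeta\le\delta}+\mathbf 1_{\zeta>\delta})$. By \eqref{trunc},
\[
\eps-(1-\delta)\eps_\delta=\av G\ge e^{\av{\log G}}=\delta^{1-e^{-\delta}}z\ge\delta^\delta z .
\]
Combining the last two bounds proves \eqref{gain2}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{dyn}]
If the theorem failed for some $\eta$, there would be a sequence of counterexamples with $n\to\infty$. Along a subsequence, either $\eps$ is bounded or $\eps\to\infty$. In each case we find $u\in[1/(1+\eta),1)$ and $\lambda'\le\lambda$ such that, for large $n$,
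\begin{equation}\label{goal}
u\alpha\le\alpha_c(\lambda'),\qquad\rho_+(u\alpha,\lambda')\ge u\bar\rho .
\end{equation}
Since $u\ge1-\eta$, Theorem \ref{diagram}(ii) then gives both conclusions, which is a contradiction.

\emph{Bounded $\eps$.} Fix $\delta\in(0,\frac12)$ and take $C$ from Lemma \ref{trial}(a) with $t_0=(1-\delta)\eps$. By convexity, $\Psi(t_0)\le(1-\delta)\Psi(\eps)$. For large $n$ we thus have $g\le\eps$ and, by Lemma \ref{mean}, $n\theta h/k\le\sigma$. By \eqref{gain1}, the left side of \eqref{test} is then at most
\[
\log z+\log(Ck^n)\le\log\frac{e^\eps-1}{e^{(1-\delta)\eps}-1}+o(1)\le K\delta,
\]
where $K>0$ depends only on the bound for $\eps$. Multiplying both $\alpha$ and $\lambda$ by $u=e^{-K\delta}$ leaves $\theta$ unchanged and lowers $\log\kappa$ by $K\delta$. So \eqref{test} holds at $(u\alpha,u\lambda)$, and $\rho_+(u\alpha,u\lambda)\ge u\kappa/g\ge u\bar\rho$. For small $\delta$ this is \eqref{goal}.

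\emph{The case $\eps\to\infty$.} By \eqref{balance}, $\theta\to0$. By Lemma \ref{mean}, $\sigma\ge(1-o(1))n\theta\eps$. Let $u=1/(1+\eta)$ and choose $\delta$ with $(1-\delta)\delta^\delta>u$. Take $C$ from Lemma \ref{trial}(b), with the present $z$. By \eqref{gain2},
\[
(1-\delta)\delta^\delta g\le\eps+K_\delta,
\qquad\text{so}\qquad\limsup ug/\eps<1 .
\]
The parameters $(u\alpha,\lambda)$ have $\kappa'=(1-o(1))\kappa\le\kappa$ and $\theta'=(u+o(1))\theta$. For large $n$ we get $n\theta'h/k\le n\theta'g\le\sigma$, and therefore
\[
\log\kappa'+\log(Ck^n)+n\theta'h/k\le\log\kappa-\log z+\sigma=0 .
\]
So \eqref{test} holds at $(u\alpha,\lambda)$, and $\rho_+(u\alpha,\lambda)\ge\kappa'/g\ge u\bar\rho$. This is \eqref{goal}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Non-trivial invariant distributions are persistent solutions, so $\alpha_e\ge\alpha_c$. By \eqref{lower}, $\alpha_c(\lambda)\ge n^{-3}$ for all $\lambda$ when $n$ is large. Theorem \ref{dyn} then gives $\alpha_e\le\alpha_c/(1-\eta)$ for all $\lambda$ and large $n$, which is the first relation in \eqref{main}. It remains to estimate $\alpha_c$. For the upper bounds we apply the inequalities of this section to the stationary solution at $\alpha=\alpha_c$.

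For $\lambda=0$ we have $\theta=1$ and $\kappa=\alpha$. From \eqref{balance}, \eqref{gain1} and $e^\eps-1\le\eps e^\eps$,
\[
n^2\alpha=n^2ze^{-\sigma}\le(e^{\gE}+o(1))\,n\eps\,e^{-(1/2-o(1))n\eps}\le2e^{\gE-1}+o(1).
\]
This matches \eqref{lower}.

For fixed $\lambda>0$ we have $\kappa\to\lambda$. Since $z\ge\kappa$, \eqref{gain1} gives $\eps\ge\log n-O(1)$, so $\bar m\ge1-o(1)$ by Lemma \ref{mean}. By \eqref{balance},
\[
n\theta\bar m\le\frac{\log(\eps/\kappa)}\eps\le(1+o(1))\frac{\log\log n}{\log n}.
\]
Conversely, apply Lemma \ref{trial}(b) with $z=\log n/\log\log n$ and $\delta=\frac12$. It gives $h/k\le(1+o(1))\log n$ and $\log(Ck^n)\le-(1-o(1))\log\log n$. So for every fixed $u\in(0,1)$ and large $n$, \eqref{test} holds at $\alpha=u\lambda\log\log n/(n\log n)$.
\end{proof}

\section{Conclusions}\label{conclusions}

For steep firing rates, the scalar equation \eqref{F} determines to leading order the leakage beyond which every solution dies out, whatever the strength of the gap junctions. At a given mean activity, a time-dependent solution leaks asymptotically at least as much as a stationary one (Lemma \ref{mean}), and the contraction of the spike-time map prevents it from recovering more at its spikes (Lemma \ref{gain}). Gap junctions nevertheless have a large effect. Any fixed $\lambda>0$ raises the critical leakage by a factor of order $n\log\log n/\log n$.

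These results concern the existence of persistent solutions. They do not show that the more active invariant distribution is stable, and the oscillations in \cite{DV,Via} indicate that it need not be. Typical initial conditions may well die out at a much weaker leakage. At fixed $n$ we have $\alpha_c\le\alpha_e\le\alpha_*$, so by Theorem \ref{diagram}(iii) the ratio $\alpha_e/\alpha_c$ also tends to $1$ as $\lambda\to\infty$. We have not proved that $\alpha_e=\alpha_c$ exactly for finite $n$ and $\lambda$.

\end{document}
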